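# A short convergence proof for scenario generation in min-sup-min robust combinatorial optimization

Claude

*Autonomous unpublished manuscript*

In this paper, we revisit the scenario generation algorithm of Arslan, Poss and Silva, which selects $K$ recourse solutions from a finite set under objective and constraint uncertainty. Its main guarantee is that, when the subproblems are solved exactly, every accumulation point of an infinite run is optimal. We derive this guarantee from one chain of three inequalities, using neither compactness of the uncertainty set nor continuity of the data. When the costs are bounded above, the same argument shows that infeasibility is detected in finite time and bounds the number of iterations needed to reach a given tolerance. We also reprove the accompanying finite convergence results, except for one iteration bound, to which we give a counterexample.

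*Key words*: robust optimization, K-adaptability, scenario generation, convergence

## 1. Introduction

In min-sup-min robust optimization, $K$ solutions are fixed in advance, and the cheapest feasible one is implemented once the scenario is known. Arslan et al. (2022) solve this problem by alternating between a relaxation over finitely many scenarios and a separation problem that supplies a most violated scenario. This loop need not stop. The exactness of their method therefore rests on their Proposition 3, which we regard as their main theorem: for a feasible problem with a compact uncertainty set and continuous data, each accumulation point of the iterates consists of an optimal solution and its value.

The method belongs to the cutting-plane family of Kelley (1960) and Blankenship and Falk (1976), and its separation problem comes from Subramanyam et al. (2019). Several convergence proofs are available for this family. Arslan et al. (2022) argue by contradiction, extracting a convergent subsequence of scenarios and passing to the limit twice in a jointly continuous violation function. Harwood et al. (2019, Lemma 2) combine uniform continuity on a compact product with continuity of the optimal value of the separation problem. Mutapcic and Boyd (2009, Section 5.2) assume a Lipschitz constant that is uniform over the scenarios, deduce that iterates with large violations are far apart, and count them by a volume argument. All three proofs exploit the fact that later iterates satisfy the scenarios added earlier. So does ours, which is closest to that of Mutapcic and Boyd.

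**Our contribution** We compare only iterations that select the *same* $K$ solutions. Between two such iterations the iterate changes only through its lower bound, so the earlier violation is at most the increase of that bound. Since the lower bounds are monotone, the theorem follows at once. No limit scenario, modulus of continuity, Lipschitz assumption or volume estimate is needed. The proof applies to an arbitrary uncertainty set and arbitrary real-valued data, provided the maximizers requested by the algorithm exist.

For completeness, we also treat the other convergence statements of Arslan et al. (2022). None of them is needed for the main proof. One requires a correction: continuity of the adversarial objective gives finite convergence in their setting, but not the iteration bound in their Proposition 2.

**Structure of the paper** Sections 2.1 and 2.2 describe the problem and the algorithm. Section 2.3 contains the main result, Proposition 3, and its consequences. Section 2.4 deals with continuous adversarial objectives, and Section 3 concludes.

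**Notations** We write $[K]=\{1,\dots,K\}$. Superscripts denote the components of a tuple $\mathbf x=(x^1,\dots,x^K)$, and the subscripts $i,j$ denote iterations.

## 2. Methodological development

### 2.1. Problem definition

Let $X_0\subseteq\{0,1\}^n$ and $\Xi$ be nonempty sets, and let $f,g_1,\dots,g_L:\Xi\times X_0\to\mathbb R$, where $L\ge 0$. A solution $x\in X_0$ is *feasible for* $\xi$ if $g_\ell(\xi,x)\le b_\ell$ for all $\ell\in[L]$. For $\mathbf x\in X_0^K$, put

$$F_{\mathbf x}(\xi)=\min\{f(\xi,x^k): k\in[K],\ x^k\text{ is feasible for }\xi\},$$

with $\min\emptyset=+\infty$. The min-sup-min problem is

$$v^*=\min_{\mathbf x\in X_0^K}v(\mathbf x),\qquad\text{where}\quad v(\mathbf x)=\sup_{\xi\in\Xi}F_{\mathbf x}(\xi). \tag{1}$$

It is *feasible* if $v^*<+\infty$.

Arslan et al. (2022) further assume that $\Xi$ is compact and that $f$ and the $g_\ell$ are continuous. We call this the *compact setting*, and we assume it only in Section 2.4.

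### 2.2. Scenario generation

The violation of a tuple $\mathbf x$ and a target value $u\in\mathbb R$ under scenario $\xi$ is

$$S(\xi,u,\mathbf x)=\min_{k\in[K]}\max\bigl\{f(\xi,x^k)-u,\ g_1(\xi,x^k)-b_1,\ \dots,\ g_L(\xi,x^k)-b_L\bigr\}. \tag{2}$$

It is nonincreasing in $u$, and it is related to $F_{\mathbf x}$ as follows.

**Proposition 1.** *Let $w\in\mathbb R$. Then $F_{\mathbf x}(\xi)\le w$ if and only if $S(\xi,w,\mathbf x)\le0$. In that case, $S(\xi,u,\mathbf x)\le w-u$ for every $u\le w$.*

*Proof.* Both conditions say that some $x^k$ is feasible for $\xi$ and costs at most $w$. For this $k$, every term of the maximum in (2) is at most $w-u$. □

**Algorithm 1** (Arslan et al. 2022). Choose $\xi_0\in\Xi$. For $i=1,2,\dots$:

1. Compute $v_i=\min_{\mathbf x\in X_0^K}\max\{F_{\mathbf x}(\xi_0),\dots,F_{\mathbf x}(\xi_{i-1})\}$ and a minimizer $\mathbf x_i$. If $v_i=+\infty$, report infeasibility and stop.
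2. Compute $s_i=\max_{\xi\in\Xi}S(\xi,v_i,\mathbf x_i)$ and a maximizer $\xi_i$.
3. If $s_i\le0$, return $\mathbf x_i$. Otherwise, add the scenario $\xi_i$ and continue.

Ties are broken arbitrarily. Throughout, we consider runs in which the maximizers of Step 2 exist, which is automatic in the compact setting.

Step 1 optimizes over a growing subset of $\Xi$. Hence

$$v_1\le v_2\le\dots\le v^*\qquad\text{and}\qquad F_{\mathbf x_j}(\xi_i)\le v_j\quad\text{whenever } i<j. \tag{3}$$

If the algorithm stops, its answer is therefore correct. Indeed, $v_i=+\infty$ forces $v^*=+\infty$, while $s_i\le 0$ gives $v(\mathbf x_i)\le v_i\le v^*$ by Proposition 1.

### 2.3. Convergence

We first record the two finite cases in Corollary 1 of Arslan et al. (2022). We count the iterations that add a scenario, after which one more pass stops the algorithm. The argument for case (i) is the usual one, found in that paper and in Subramanyam et al. (2019).

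**Proposition 2.** *Algorithm 1 adds at most $|X_0|^K$ scenarios if (i) every solution is feasible for every scenario, as when $L=0$, or (ii) $f$ does not depend on $\xi$.*

*Proof.* (i) Here $S(\xi,u,\mathbf x)$ and $F_{\mathbf x}(\xi)-u$ have the same positive part, so an added scenario $\xi_i$ maximizes $F_{\mathbf x_i}$. If $\mathbf x_j=\mathbf x_i$ with $j>i$, then $v(\mathbf x_j)=F_{\mathbf x_j}(\xi_i)\le v_j$, and iteration $j$ stops. Each tuple thus adds at most one scenario.

(ii) For each iteration $i$ that adds a scenario, let $A_i$ be the set of components of $\mathbf x_i$ of cost at most $v_i$. No member of $A_i$ is feasible for $\xi_i$, because $s_i>0$. By (3), every later $A_j$ has such a member. The sets $A_i$ are therefore distinct. They are nonempty and have at most $K$ elements, so there are at most $|X_0|^K$ of them. □

We now prove the main result, using only Proposition 1 and (3).

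**Proposition 3.** *Every accumulation point $(\hat{\mathbf x},\hat v)\in X_0^K\times\mathbb R$ of the iterates $(\mathbf x_i,v_i)$ of an infinite run satisfies $v(\hat{\mathbf x})=\hat v=v^*$.*

*Proof.* By monotonicity, $v_i\uparrow\hat v\le v^*$. As $X_0^K$ is finite, $\hat{\mathbf x}$ is selected infinitely often, so (3) gives $F_{\hat{\mathbf x}}(\xi_i)\le\hat v$ for all $i$. For any $\xi\in\Xi$ and any $i$ with $\mathbf x_i=\hat{\mathbf x}$, we then have

$$S(\xi,\hat v,\hat{\mathbf x})\ \le\ S(\xi,v_i,\hat{\mathbf x})\ \le\ S(\xi_i,v_i,\hat{\mathbf x})\ \le\ \hat v-v_i, \tag{4}$$

by the monotonicity of $S$, the choice of $\xi_i$, and Proposition 1, respectively. The right-hand side tends to $0$, so $S(\xi,\hat v,\hat{\mathbf x})\le 0$, that is, $F_{\hat{\mathbf x}}(\xi)\le\hat v$. Since $\xi$ was arbitrary, $v^*\le v(\hat{\mathbf x})\le\hat v\le v^*$. □

Proposition 3 does not assume that (1) is feasible, which lets us handle infeasible problems with the same argument. The next result applies in particular to the compact setting, where $f$ is bounded.

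**Corollary 1.** *Suppose that $U=\min\{v^*,\sup f\}$ is finite, that is, (1) is feasible or $f$ is bounded above.*

*(a) In an infinite run, $v_i\to v^*<+\infty$, and $\mathbf x_i$ is optimal for all sufficiently large $i$.*

*(b) If (1) is infeasible, Algorithm 1 reports this after finitely many iterations.*

*(c) If $v_1<+\infty$ and $\epsilon>0$, at most $|X_0|^K\bigl(1+(U-v_1)/\epsilon\bigr)$ iterations have $s_i>\epsilon$.*

*Proof.* Every finite $v_i$ is a value of $f$ and is at most $v^*$, so it is at most $U$.

(a) The sequence $(v_i)$ has a finite limit $\hat v$. From some iteration on, only tuples that occur infinitely often are selected. Each of them forms an accumulation point with $\hat v$, and Proposition 3 applies.

(b) By (a) the run is finite, and we have seen that its answer is correct.

(c) If $i<j$, $\mathbf x_i=\mathbf x_j$ and $v_j<+\infty$, then (3) and Proposition 1 give

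$$s_i\le v_j-v_i. \tag{5}$$

The iterations with $s_i>\epsilon$ that select a given tuple thus have values $v_i\in[v_1,U]$ that are more than $\epsilon$ apart. There are at most $1+(U-v_1)/\epsilon$ of them. □

Part (c) is a one-dimensional analogue of the count of Mutapcic and Boyd (2009). It bounds the number of added scenarios when the stopping test is relaxed to $s_i\le\epsilon$. By (2), a tuple returned under this test has, for every scenario, a component that costs at most $v^*+\epsilon$ and violates no constraint by more than $\epsilon$.

### 2.4. Special case of a continuous adversarial objective

Proposition 2 of Arslan et al. (2022) asserts convergence within $|X_0|^K$ iterations when all the functions $F_{\mathbf x}:\Xi\to\mathbb R\cup\{+\infty\}$ are continuous. If these functions are all real-valued, the tuples $(x,\dots,x)$ show that every solution is always feasible, and our Proposition 2(i) gives the bound. When the value $+\infty$ occurs, convergence is still finite.

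**Proposition 4.** *In the compact setting, if $F_{\mathbf x}:\Xi\to\mathbb R\cup\{+\infty\}$ is continuous for every $\mathbf x\in X_0^K$, then Algorithm 1 stops after finitely many iterations.*

*Proof.* The scenarios for which $x\in X_0$ is infeasible form the set $F_{(x,\dots,x)}^{-1}(\{+\infty\})$, which is closed and hence compact. As $X_0$ is finite, there is $\gamma>0$ such that any solution that is infeasible for a scenario violates some constraint by more than $\gamma$.

Suppose the run is infinite. By Corollary 1(c), there are $i<j$ with $\mathbf x_i=\mathbf x_j$ and $s_i\le\gamma$. For each $\xi$, some component of $\mathbf x_i$ costs at most $v_i+s_i$ and violates no constraint by more than $\gamma$. This component is feasible for $\xi$, and by (5) it costs at most $v_j$. Hence $s_j\le0$, a contradiction. □

The bound $|X_0|^K$, however, can fail. Its published proof takes the added scenario to maximize $F_{\mathbf x_i}$, and is valid for that variant, whereas Algorithm 1 maximizes $S$. To show that the difference matters, we discretize an example of Subramanyam et al. (2019), who observed the same halving of scenarios for their branch-and-bound method.

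**Example 1.** Let $X_0=\{0,1\}$, $K=2$ and $f(\xi,x)=(\xi-1)(1-2x)$, with the single constraint $\xi-x\le0$. Take $\Xi=\{0\}\cup\{1,2^{-1},\dots,2^{-m}\}$ and $\xi_0=0$. Every $F_{\mathbf x}$ is continuous, since $\Xi$ is finite.

In the first iteration, $v_1=-1$, and every minimizer has $S(\xi,v_1,\mathbf x_1)=\xi$. Thus $\xi_1=1$. In a later iteration $i$, let $a$ be the smallest positive scenario generated so far. The only minimizers are $(0,1)$ and $(1,0)$, with $v_i=1-a$, and

$$S(\xi,v_i,\mathbf x_i)=\min\bigl\{\max\{a-\xi,\ \xi-1\},\ \xi\bigr\}.$$

This is nonpositive for $\xi\ge a$ and equals $\min\{a-\xi,\xi\}$ for $\xi\le a$. As long as $a/2\in\Xi$, it is the unique maximizer and its violation is positive. However ties are broken, the algorithm therefore adds $m+1$ scenarios, while $|X_0|^K=4$.

## 3. Concluding remarks

The convergence of exact scenario generation for min-sup-min problems comes down to one observation: a tuple can be selected again only after the lower bound has risen by at least its previous violation. With finitely many tuples, this yields both the optimality of accumulation points and, for costs bounded above, an iteration bound at any positive tolerance. For these results, compactness and continuity serve only to ensure that the separation problem has a solution and that the costs are bounded.
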